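\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mm}{\texttt{Mm}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sech}{sech}

\title{Majority Illusions from Homophily in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{A majority illusion occurs when an agent's neighbors mostly hold the opinion that is globally in the minority. We determine when homophily can put most agents in this position. Opinions follow the random-field Ising model: agents have bounded, centered, i.i.d.\ private leanings and a common bias, and neighbors tend to agree. For every positive strength of homophily, we prove that such illusions are improbable on all large networks and at all nonzero biases if and only if the law of the leanings is symmetric. With asymmetric leanings the network matters. On locally convergent two-dimensional networks with large and nearly equal degrees, a suitable strength of homophily makes the probability of an illusion tend to $1$ on an interval of biases. For suitable leanings, the share of deceived agents can be arbitrarily close to $1$. These networks include continuum scale-free percolation with suitable parameters. On Erd\H{o}s--R\'enyi graphs of large constant mean degree there is no such interval, at any strength of homophily.}

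\section{Introduction}

\begin{table}[t]
\centering
\caption{The probability of a Majority-majority illusion under homophily with bounded, centered, i.i.d.\ leanings. A `0' means that it tends to $0$ for every positive strength of homophily and every bias bounded away from one critical value (which may depend on $n$ in Theorem~\ref{thm:ER}). A `1' means that it tends to $1$ on an interval of biases for a suitable strength of homophily. CSFP stands for continuum scale-free percolation.}
\label{tab:results}
\begin{tabular}{|c||c|c|c|}
\hline
 & Erd\H{o}s--R\'enyi, & planar CSFP, & worst-case\\
\textit{Leanings} & large mean degree & suitable parameters & graphs\\ \hline\hline
\textit{symmetric} & \textbf{0} (Th.~\ref{thm:sym}) & \textbf{0} (Th.~\ref{thm:sym}) & \textbf{0} (Th.~\ref{thm:sym})\\ \hline
\textit{asymmetric} & \textbf{0} (Th.~\ref{thm:ER}) & \textbf{1} (Cor.~\ref{cor:CSFP}) & \textbf{1} (Th.~\ref{thm:asym})\\ \hline
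\end{tabular}
\end{table}

Few people observe public opinion directly. Most infer it from their acquaintances, and the inference can fail for many of them at once: a minority opinion can be the local majority for most agents. This is the \emph{majority illusion} of Lerman, Yan and Wu \cite{Lerman}. Later work has examined which graphs admit it \cite{VCG} and how hard it is to detect or remove \cite{Grandi,Schierreich}.

Venema-Los, Christoff, Donderwinkel and Grossi \cite{VCDG} asked how \emph{likely} the illusion is in a large network. They proved that i.i.d.\ biased opinions do not produce it on locally convergent graph sequences. They also gave a continuum scale-free percolation (CSFP) model in which it arises when the minority opinion is assigned to the agents of high degree. In their models, opinions are independent once the graph is given. As the next step they propose \emph{homophily}, the tendency of neighbors to agree, modeled by a Gibbs measure. We take up this proposal and ask: \emph{``Can homophily deceive a majority when nobody's own inclination is related to their position in the network?''}

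\paragraph{Contribution}
We give every agent a bounded private leaning, drawn independently from a law $\nu$ of mean zero. We add a common bias $t$ and a reward $\beta$ for agreeing with a neighbor. Table~\ref{tab:results} collects the results.

First, we characterize the laws $\nu$ for which homophily is harmless. If $\nu$ is symmetric, $\beta>0$ and $t\neq0$, then on \emph{every} graph with $n$ vertices the probability that most agents are deceived is $O(n^{-1/3})$ (Theorem~\ref{thm:sym}). No assumption on degrees, local limits or correlation decay is needed. If $\nu$ is not symmetric, then for \emph{every} $\beta>0$ this probability tends to $1$ on some bounded-degree graphs, for an interval of biases (Theorem~\ref{thm:asym}).

Second, we show that asymmetric leanings produce illusions on natural networks, through a mechanism that does not involve unequal degrees. Take any locally convergent two-dimensional graph sequence whose degrees are large and nearly equal. For a suitable $\beta$ and an interval of biases, most agents are deceived with probability tending to $1$ (Theorem~\ref{thm:2D}). For suitable $\nu$, more than $99\%$ are. This applies to CSFP in the plane with high density and a steep weight distribution, and also to lattices with a large connection range, on which all agents have identical positions.

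Third, large and nearly equal degrees do not suffice without the geometry. On Erd\H{o}s--R\'enyi graphs whose mean degree exceeds a constant depending only on the bound on the leanings, no $\beta\ge 0$ gives such an interval (Theorem~\ref{thm:ER}).

\paragraph{Related work and modeling choices.}
The usual explanation of majority illusions combines unequal degrees with a correlation between degree and opinion \cite{Lerman,VCDG}. Illusions are known to be possible on some regular graphs \cite{VCG}, and they can be engineered by rewiring \cite{Stewart}. Theorem~\ref{thm:2D} shows that on regular graphs they can also be the typical outcome of social influence. Perception biases caused by homophily have been studied in models where opinions are fixed and links form preferentially within groups \cite{Lee,Landgren}. Here the network is fixed and the opinions adapt.

Our opinion model is the random-field Ising model, a standard model of binary choice under social influence \cite{Galam,BD}. The convergence results for Gibbs measures that one would first try to use require uniqueness of the limiting measure \cite{LRW}, or a tree limit and fields of one sign \cite{DM}. See \cite{CH} for the difficulties caused by fields of both signs. Our leanings take both signs, and three of our four theorems cover all $\beta>0$.

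We build on several known ideas. Bounding variances by susceptibilities goes back to Newman \cite{Newman}, and Chatterjee \cite{Chatterjee} combined the FKG inequality with an average over the field in the random-field model. Sharp thresholds were used to study the aggregation of opinions in \cite{MNT}. Lemma~\ref{lem:local} is a mean-field approximation in the tradition of Lebowitz and Penrose \cite{LP}, and it uses the spectral covering idea of Basak and Mukherjee \cite{BM}. Proposition~\ref{prop:cont} adapts to our graph sequences the rounding effect predicted by Imry and Ma \cite{IM} and proved on lattices by Aizenman and Wehr \cite{AW}; see also \cite{DHP}. The domains that this effect creates were studied for symmetric fields in one dimension in \cite{COP}. We prove all the versions that we need.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and Majority Illusions}
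Let $G=(V,E)$ be a finite simple graph with $n$ vertices. We write $N_v$ for the set of neighbors of $v$, $d_v$ for its degree, and $B_r(v)$ for the ball of radius $r$ around it. A coloring is a vector $\sigma\in\{-1,1\}^V$, where $1$ is red and $-1$ is blue. Put
\[
m=\frac1n\sum_{v\in V}\sigma_v,\qquad S_v=\sum_{u\in N_v}\sigma_u .
\]
We say that $v$ \emph{sees red} if $S_v>0$ and \emph{sees blue} if $S_v<0$. The shares of vertices that see red and blue are $\rho^+$ and $\rho^-$.

\begin{definition}[Majority illusion \cite{VCG,VCDG}]
A vertex $v$ is under \emph{majority illusion} if $mS_v<0$. The colored graph is in \emph{Majority-majority illusion} (\Mm) if this holds for more than half of its vertices.
\end{definition}

Ties do not count as illusions. Directly from the definition,
\begin{equation}\label{eq:incl}
\Mm\subseteq\{m<0\}\cup\{\rho^->\tfrac12\},\qquad
\Mm\subseteq\{m>0\}\cup\{\rho^+>\tfrac12\}.
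\end{equation}

\subsection{Large Random Graphs}

\subsubsection{Key definitions}
We consider sequences $(G_n)$ of random graphs whose sizes tend to infinity in probability. `With high probability' (whp) means with probability tending to $1$. The sequence \emph{converges locally in probability} to a locally finite random rooted graph $(G,o)$ if, for every $r$ and every bounded function $\varphi$ of the rooted $r$-ball, the average of $\varphi(G_n,v)$ over the vertices $v$ tends to $\E\varphi(G,o)$ in probability.

\begin{definition}[Nearly regular graphs]
A graph is \emph{$(D,\eta)$-regular} if $\frac1n\sum_v|d_v/D-1|\le\eta$. A sequence is $(D,\eta)$-regular if this holds whp.
\end{definition}

\begin{definition}[Two-dimensional sequences]
An \emph{$(A,N,N')$-cell} is a vertex set $\Lambda$ with $N\le|\Lambda|\le N'$ that is joined to its complement by at most $A\sqrt{|\Lambda|}$ edges. The sequence $(G_n)$ is \emph{two-dimensional} if for every $\varepsilon>0$ there is an $A$ such that for every $N$ there is an $N'$ with the following property. For all large $n$, one can choose disjoint $(A,N,N')$-cells in $G_n$ so that the expected share of uncovered vertices is at most $\varepsilon$.
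\end{definition}

The definition only bounds the dimension from above, so it includes one-dimensional networks.

\subsubsection{Networks and colorings}

\paragraph{Random network models}
In the Erd\H{o}s--R\'enyi graph $G(n,c/n)$, pairs of vertices are joined independently with probability $c/n$.

For CSFP \cite{DW} we use dimension $2$ and distance exponent $4$, as in \cite{VCDG}, and call this model \emph{planar CSFP}. (The graph itself need not be planar.) The vertices form a Poisson process of rate $1$ in a square of area $n$. They carry independent weights with $\Prob(W>w)=w^{-\omega}$ for $w\ge1$. Vertices at distance $r$ with weights $w,w'$ are joined independently with probability $1-\exp(-\lambda ww'r^{-4})$. For $\omega>1$, these graphs converge locally in probability to the same model on $\mathbb R^2$ with a root added at the origin \cite{HHM}.

A third example is the torus $(\mathbb Z/n\mathbb Z)^2$ with edges between vertices at sup-distance at most a fixed $R$. This sequence is regular and locally convergent. Cutting it into squares shows that it is two-dimensional.

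\paragraph{Random colorings}
Throughout, $\nu$ is a probability law on $[-K,K]$ with mean zero, and $K>0$. Centering is no restriction, since the mean can be moved into the bias. We call $\nu$ \emph{symmetric} if it is invariant under $x\mapsto-x$, and \emph{asymmetric} otherwise.

\begin{definition}[Homophilous coloring]
Fix a homophily strength $\beta\ge0$ and a bias $t\in\mathbb R$. Draw leanings $(h_v)$ independently from $\nu$, independently of the graph. Then draw $\sigma$ with probability $e^{H(\sigma)}/Z$, where $Z$ is the normalizing constant and
\[
H(\sigma)=\beta\sum_{uv\in E}\sigma_u\sigma_v+\sum_{v\in V}(h_v+t)\sigma_v .
\]
\end{definition}

Given the leanings and all other colors, $v$ has mean color $\tanh(h_v+t+\beta S_v)$. For $\beta=0$ the colors are i.i.d., as in \cite{VCDG}. We write $\av{\cdot}_t$, $\var$ and $\cov$ for averages over $\sigma$ with the graph and the leanings fixed. The symbols $\Prob_t$, $\E_t$ and $\Var_t$ refer to all the randomness.

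We use three standard inequalities.
\begin{itemize}
\item \emph{FKG} \cite{FKG}. For nonnegative couplings and arbitrary fields, increasing functions of $\sigma$ have nonnegative covariance. Hence the mean of an increasing function is nondecreasing in $t$, in each $h_v$, and in the colors of any vertices that are held fixed.
\item \emph{Efron--Stein} \cite{BLM}. A function $g$ of independent variables satisfies $\Var g\le\frac12\sum_u\E(g-g^{(u)})^2$, where $g^{(u)}$ has variable $u$ resampled.
\item \emph{Bounded differences} \cite{BLM}. If each of $n$ independent variables can change $g$ by at most $2K$, then each of $\Prob(\pm(g-\E g)\ge\xi n)$ is at most $e^{-\xi^2n/(2K^2)}$.
\end{itemize}
We also use the elementary bound
\begin{equation}\label{eq:sech}
\sech^2(x+y)\le e^{2|y|}\sech^2x .
\end{equation}

\section{Homophily and Majority Illusions in Large Graphs}

\paragraph{Contribution}
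Section~\ref{sec:strategy} outlines the arguments. Section~\ref{sec:sym} rules out illusions for symmetric leanings. Section~\ref{sec:asym} treats asymmetric leanings, first on worst-case graphs, then on Erd\H{o}s--R\'enyi graphs, and finally on two-dimensional networks. The more technical proofs are in Appendix~\ref{app}.

\subsection{Proof Strategy}\label{sec:strategy}
With symmetric leanings and $t=0$, each agent is as likely to see red as blue. Under strong homophily, this does not control a single sample, because large parts of the network can change color together. We show that a small increase of the bias overrides such collective fluctuations on every graph. High-degree agents need a separate argument, since one of them can affect what many others see. Homophily itself makes them adopt the color favored by the bias.

With asymmetric leanings, a well-connected community has two competing states, one mostly red and one mostly blue. At the bias where they are equally favorable, their majorities have \emph{different sizes}. Suppose that the red majority is the narrower one. If somewhat more than half of the network lies in red regions, then most agents see red while blue wins overall.

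It remains to decide whether such a patchwork occurs. In an Erd\H{o}s--R\'enyi graph it does not, because every large region has a large boundary. In two dimensions, the total leaning of a region fluctuates on the same scale as the size of its boundary. This makes the overall share of red continuous in the bias, so it passes through the values at which the illusion occurs.

\subsection{The Symmetric Leaning Case}\label{sec:sym}
The first lemma does not require symmetry. Its constant depends neither on the graph nor on $\beta$.

\begin{lemma}\label{lem:threshold}
Fix a graph and $\beta\ge0$. Let $f:\{-1,1\}^V\to[0,1]$ be increasing, and suppose that recoloring one vertex changes $f$ by at most $\delta\le1$. There is a constant $C$, depending only on $K$, such that the following hold for all $t$.
\begin{enumerate}
\item[(i)] $\Var_t f\le C\,\frac{d}{dt}\E_tf$.
\item[(ii)] For $\tau,\varepsilon\in(0,1]$, both $\Prob_{t+\tau}(f\le\E_tf-\varepsilon)$ and $\Prob_{t-\tau}(f\ge\E_tf+\varepsilon)$ are at most $C\delta/(\tau\varepsilon)^2$.
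\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_u=\cov(f,\sigma_u)=\partial\av f_t/\partial h_u$, so that $0\le c_u\le1$ and $\sum_uc_u=\partial_t\av f_t$. The function $\frac\delta2\sum_v\sigma_v-f$ is increasing. Applying FKG to it and to $f$, and then to it and to $\sigma_u$, gives
\begin{equation}\label{eq:susc}
\var f\le\frac\delta2\,\partial_t\av f_t,\qquad c_u\le\frac\delta2\,\partial_t\av{\sigma_u}_t .
\end{equation}
Moreover,
\[
c_u=\tfrac12\bigl(1-\av{\sigma_u}_t^2\bigr)\bigl(\av{f\mid\sigma_u=1}_t-\av{f\mid\sigma_u=-1}_t\bigr).
\]
The last factor does not depend on $h_u$, and $\av{\sigma_u}_t=\tanh(h_u+X)$ for some $X$ that does not depend on $h_u$. By \eqref{eq:sech}, moving $h_u$ within $[-K,K]$ changes $c_u$ by a factor of at most $e^{4K}$. So if $g(h)$ is $\av f_t$, or its average over an interval of biases, Efron--Stein yields
\begin{equation}\label{eq:ES}
\Var g\le C_1\sum_u\E\Bigl(\frac{\partial g}{\partial h_u}\Bigr)^2,\qquad C_1=2K^2e^{8K}.
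\end{equation}

For (i), write $\Var_tf=\E\var f+\Var\av f_t$ and use \eqref{eq:susc}, \eqref{eq:ES} and $c_u^2\le c_u$.

For (ii), take $g=\frac2\tau\int_t^{t+\tau/2}\av f_s\,ds$. Then $\sum_u\partial g/\partial h_u\le2/\tau$. Integrating the second bound in \eqref{eq:susc} gives
\begin{equation}\label{eq:lip}
0\le\partial g/\partial h_u\le2\delta/\tau .
\end{equation}
Hence $\Var g\le4C_1\delta/\tau^2$, while $\E g\ge\E_tf$. By the first bound in \eqref{eq:susc}, there is a deterministic $s\in[t+\tau/2,t+\tau]$ at which $\E\var f\le\delta/\tau$. Since $\av f_s\ge g$, two applications of Chebyshev's inequality give
\begin{align*}
\Prob_s(f\le\E_tf-\varepsilon)&\le\Prob(g\le\E g-\varepsilon/2)+\Prob_s(f\le\av f_s-\varepsilon/2)\\
&\le\frac4{\varepsilon^2}\Bigl(\frac{4C_1\delta}{\tau^2}+\frac\delta\tau\Bigr).
\end{align*}
The event is decreasing, so the bound also holds at $t+\tau$. Exchanging the colors gives the other bound.
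\end{proof}

\begin{theorem}\label{thm:sym}
Let $\nu$ be symmetric, $\beta>0$ and $t\ne0$. There is a constant $C=C(K,\beta,t)$ such that $\Prob_t(\Mm)\le Cn^{-1/3}$ on every graph with $n$ vertices.
\end{theorem}

\begin{proof}
By symmetry we may assume $t>0$. By \eqref{eq:incl} it suffices to bound the probabilities of $\{m<0\}$ and $\{\rho^->\frac12\}$. These events are decreasing, so we may also assume $t\le1$. Below, implicit constants depend only on $K$, $\beta$ and $t$.

Applied to the indicator of an increasing event of probability $p(s)$ at bias $s$, Lemma~\ref{lem:threshold}(i) gives $p'\ge p(1-p)/C$. At bias $0$ the law of $\sigma$ is invariant under exchanging colors, so the events $\{\sigma_v=1\}$ and $\{S_v\ge0\}$ have probability at least $\frac12$. Hence there is a $\kappa=\kappa(K,t)>0$ such that, for all $v$,
\begin{equation}\label{eq:gain}
\Prob_{t/2}(\sigma_v=1)\ge\tfrac12+\kappa,\qquad\Prob_{t/2}(S_v\ge0)\ge\tfrac12+\kappa .
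\end{equation}
For a nonempty set $U\subseteq V$, apply Lemma~\ref{lem:threshold}(ii) to the share of red vertices in $U$. This gives
\begin{equation}\label{eq:jury}
\Prob_t\Bigl(\sum_{u\in U}\sigma_u\le\kappa|U|\Bigr)=O(1/|U|).
\end{equation}
Taking $U=V$ shows that $\Prob_t(m<0)=O(1/n)$.

Next take $U=N_v$. Given everything else, $v$ is blue with probability at most $e^{2K-2\beta S_v}$. As $\beta>0$, we obtain, for $d_v\ge1$,
\begin{equation}\label{eq:hub}
\Prob_t(S_v<0)=O(1/d_v),\qquad\Prob_t(\sigma_v=-1)=O(1/d_v).
\end{equation}

Let $V_0=\{v:d_v\le n^{1/3}\}$ and $V_1=\{v:d_v>n^{2/3}\}$. Let $\sigma^*$ be $\sigma$ with all of $V_1$ recolored red, and put
\[
f(\sigma)=1-\tfrac1n\#\{v\in V_0:S_v(\sigma^*)<0\}.
\]
This function is increasing, and recoloring one vertex changes it by at most $n^{-1/3}$. By \eqref{eq:gain}, $\E_{t/2}f\ge\frac12+\kappa$. So Lemma~\ref{lem:threshold}(ii) gives
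\[
\Prob_t\bigl(f\le\tfrac12+\tfrac\kappa2\bigr)=O(n^{-1/3}).
\]

Finally, $\rho^-\le1-f+Y$, where $Y$ is the share of vertices that either lie outside $V_0$ and see blue, or lie in $V_0$ and have a blue neighbor in $V_1$. By \eqref{eq:hub},
\[
\E_tY=O(n^{-1/3})+n^{1/3}\,O(n^{-2/3})=O(n^{-1/3}).
\]
Markov's inequality gives $\Prob_t(Y\ge\kappa/2)=O(n^{-1/3})$. Therefore $\Prob_t(\rho^->\frac12)=O(n^{-1/3})$.
\end{proof}

\begin{remark}
Both conditions on the parameters are needed, even when all leanings are zero. For $\beta=0$, a large star is in \Mm\ illusion with probability bounded away from $0$, as noted in \cite{VCDG}. Thus any positive amount of homophily removes that obstruction. For $t=0$, take a large star together with a slightly smaller complete bipartite graph having two hubs. With probability tending to $\frac12$ the hubs of the two components disagree. The star then contains most agents, but the other component decides the majority, because $\tanh2\beta>\tanh\beta$.
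\end{remark}

\subsection{The Asymmetric Leaning Case}\label{sec:asym}
The constructions in this section use the strictly convex function
\[
\psi(x)=\E\log\bigl(2\cosh(h+x)\bigr),\qquad h\sim\nu .
\]
Its derivative $\psi'(x)=\E\tanh(h+x)$ is the mean color of an agent exposed to an outside influence $x$. For $x>K$ we have $\psi(\pm x)=x+R_\pm(x)$, where
\[
R_\pm(x)=\E\log(1+e^{-2x\mp2h})=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\,e^{-2ix}\,\E e^{\mp2ih}.
\]
If $\nu$ is asymmetric, the bounded variables $e^{2h}$ and $e^{-2h}$ have different laws, so their moments differ. Let $j$ be the first index at which they do. Then, for some $\kappa_0\ne0$ and as $x\to\infty$,
\begin{equation}\label{eq:asym}
R_+(x)-R_-(x)\sim\kappa_0e^{-2jx},\qquad R_+'(x)-R_-'(x)\sim-2j\kappa_0e^{-2jx}.
\end{equation}

\begin{theorem}\label{thm:asym}
Let $\nu$ be asymmetric and $\beta>0$. There are a locally convergent sequence of bounded-degree graphs and a nonempty open interval $I$ such that $\Prob_t(\Mm)\to1$ for every $t\in I$.
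\end{theorem}

\begin{proof}
The function $t\mapsto\psi(t+k\beta)-\psi(t-k\beta)$ is strictly increasing and has a unique zero $t_k$. It converges pointwise to $2t$ as $k\to\infty$, so $t_k\to0$. By \eqref{eq:asym}, $t_k\ne0$ for large $k$. Hence there are positive integers $k,l$ with $t_k<t_l$.

Let $t\in(t_k,t_l)$, and consider the complete bipartite graph with $k$ hubs and $N$ leaves. Sum over the colors of the leaves. By the law of large numbers, a coloring of the hubs with sum $s$ has weight $\exp(N\psi(t+\beta s)+o(N))$. By convexity and $t>t_k$, the exponent is uniquely maximized at $s=k$. So as $N\to\infty$, whp all hubs are red and all leaves see red. The mean color tends to $a_+=\psi'(t+k\beta)$, which is positive because $\psi(t+k\beta)>\psi(t-k\beta)$. In the same way, with $l$ hubs all leaves see blue whp, and the mean color tends to $a_-=\psi'(t-l\beta)<0$.

The sum $a_++a_-$ is strictly increasing in $t$, so we can fix $t$ for which it is nonzero. Suppose it is negative; the other case is analogous. Choose a rational $q>\frac12$ with $qa_++(1-q)a_-<0$. Let $\Gamma$ be a disjoint union of graphs of the two types, in proportions $q$ and $1-q$. For $N$ large enough, $\E_tm<0$ and $\E_t\rho^+>\frac12$ on $\Gamma$. By continuity, both inequalities hold on an open interval of biases. Take $G_n$ to be $n$ disjoint copies of $\Gamma$ and apply the law of large numbers.
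\end{proof}

Theorems~\ref{thm:sym} and~\ref{thm:asym} together give the characterization.

\begin{corollary}
Fix any $\beta>0$. A bounded law $\nu$ of mean zero is symmetric if and only if, for every $t\ne0$, the maximum of $\Prob_t(\Mm)$ over all graphs with $n$ vertices tends to $0$.
\end{corollary}

The graphs in the last proof were designed for the purpose. We now turn to standard network models.

\subsubsection{Erd\H{o}s--R\'enyi graphs with asymmetric leanings}

\begin{theorem}\label{thm:ER}
There is a constant $c_0=c_0(K)$ with the following property. For every $\nu$, every $c\ge c_0$ and every $\beta\ge0$, there are numbers $t_n$ such that on $G(n,c/n)$
\[
\sup_{|t-t_n|\ge\tau}\Prob_t(\Mm)\to0\qquad\text{for every }\tau>0 .
\]
In particular, $\Prob_t(\Mm)\to1$ holds for at most one value of $t$.
\end{theorem}

The proof is in Appendix~\ref{app:ER}. When $\beta c$ is large, nearly everyone agrees. When $\beta c$ is bounded, homophily raises the probability of seeing the minority color by at most $O(1/c)$, whereas ties lower it by order $1/\sqrt c$.

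\begin{remark}
It matters that the leanings are independent of the degrees. Theorem~3.5 of \cite{VCDG} asserts the absence of illusions on $G(n,c/n)$ when a vertex of degree $d$ is red with probability $\Prob(\mathrm{Poisson}(x_0)\le d)$, for integers $x_0>c$. That statement needs a further restriction, because a neighbor of the root has degree $1+\mathrm{Poisson}(c)$. For $x_0=c+1$ and $c\to\infty$, the local central limit theorem shows that the root and a neighbor are red with probabilities $\frac12\mp(1+o(1))/(4\sqrt{\pi c})$, respectively. The root then sees red with probability tending to $\Phi(1/(2\sqrt\pi))\approx0.61$, where $\Phi$ is the normal distribution function. We do not use that theorem.
\end{remark}

\subsubsection{Two-dimensional networks with asymmetric leanings}
When degrees are close to $D$, we write $\beta=b/D$. Then $b$ is the weight that an agent gives to the average color of its neighbors.

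\begin{theorem}\label{thm:2D}
Let $\nu$ be asymmetric, and let $b$ be sufficiently large depending on $\nu$. There are $\theta>\frac12$, $\eta>0$ and $D_0$ with the following property. Suppose that $(G_n)$ converges locally in probability, is two-dimensional, and is $(D,\eta)$-regular for some $D\ge D_0$. Put $\beta=b/D$. Then there is a nonempty open interval $I$ such that, for every $t\in I$, whp more than a share $\theta$ of the vertices are under majority illusion. In particular, $\Prob_t(\Mm)\to1$.

Moreover, every $\theta\in(\frac12,1)$ can be achieved with a suitable two-point law $\nu$ and a suitable $b$.
\end{theorem}

The proof has three ingredients, which are proved in Appendices~\ref{app:phases}--\ref{app:cont}. Define
\[
\Psi_t(y)=\psi(t+by)-\tfrac b2y^2\quad(-1\le y\le1),\qquad\Psi_t^*=\max_y\Psi_t(y).
\]
Since $|\psi'|<1$, every maximizer is interior and satisfies $y=\psi'(t+by)$. We say that $(\nu,b)$ has \emph{two phases} if, for some $t_c$, the function $\Psi_{t_c}$ has exactly two maximizers and they satisfy $m_-<0<m_+$. In that case we put
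\[
\theta^*=\frac{\max(m_+,-m_-)}{m_+-m_-}.
\]
The first ingredient says that the two phases have majorities of different sizes.

\begin{lemma}\label{lem:phases}
If $\nu$ is asymmetric, then for all large $b$ the pair $(\nu,b)$ has two phases with $\theta^*>\frac12$. For every $\theta<1$, some pair $(\nu,b)$ with a two-point law $\nu$ has two phases with $\theta^*>\theta$.
\end{lemma}

The second says that almost every neighborhood is in a state that nearly maximizes $\Psi_t$. It uses no geometry.

\begin{lemma}\label{lem:local}
For all $b,\varepsilon>0$ there are $\eta>0$ and $D_0$ with the following property. Let $G$ be $(D,\eta)$-regular with $D\ge D_0$, let $\beta=b/D$, and let $t\in\mathbb R$. With probability tending to $1$ as $n\to\infty$, uniformly in $G$ and $t$, there is an $x\in[-1,1]^V$ such that
\[
\frac1n\sum_vx_v=m,\qquad
\frac1n\sum_v\bigl(\Psi^*_t-\Psi_t(x_v)\bigr)\le\varepsilon,\qquad
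\frac1n\sum_v\Bigl|x_v-\frac{S_v}D\Bigr|\le\varepsilon .
\]
\end{lemma}

The third says that a two-dimensional network cannot jump from one phase to the other.

\begin{proposition}\label{prop:cont}
Let $\nu$ have positive variance and let $\beta>0$. Suppose that $(G_n)$ is two-dimensional and converges locally in probability. Then there is a continuous function $\bar m$ such that $m\to\bar m(t)$ in probability for every $t$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:2D}]
By Lemma~\ref{lem:phases}, it suffices to prove the conclusion when $(\nu,b)$ has two phases and $\frac12<\theta<\theta^*$. After exchanging the colors if necessary, we may assume $m_+<-m_-$. Fix $q\in(\theta,\theta^*)$ and put
\[
m_q=qm_++(1-q)m_-\in(m_-,0).
\]
Let $\zeta>0$ be small compared with $m_+$, $|m_q|$, $m_q-m_-$ and $(q-\theta)(m_+-m_-)$.

By compactness and $|\Psi_t-\Psi_{t_c}|\le|t-t_c|$, there are $\tau,g>0$ such that
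\begin{equation}\label{eq:gap}
\Psi_t^*-\Psi_t(y)\ge g\quad\text{if }|t-t_c|\le\tau\text{ and }|y-m_\pm|\ge\zeta\text{ for both signs}.
\end{equation}
For $t>t_c$, the difference $\Psi_t(y)-\Psi_{t_c}(y)$ is strictly increasing in $y$, by the strict convexity of $\psi$. So all maximizers of $\Psi_{t_c+\tau}$ are at least $m_+$. Likewise, all maximizers of $\Psi_{t_c-\tau}$ are at most $m_-$. After decreasing $g$, the inequality in \eqref{eq:gap} therefore also holds for $t=t_c+\tau$ and $y\le m_+-\zeta$, and for $t=t_c-\tau$ and $y\ge m_-+\zeta$.

Take $\eta$ and $D_0$ from Lemma~\ref{lem:local} with $\varepsilon=\zeta\min(g,\zeta)$, and let $(G_n)$ be as in the theorem. At bias $t_c+\tau$, whp all but a share $\zeta$ of the $x_v$ exceed $m_+-\zeta$. With the function $\bar m$ of Proposition~\ref{prop:cont}, this and the analogous statement at $t_c-\tau$ give
\[
\bar m(t_c+\tau)\ge m_+-3\zeta>m_q,\qquad\bar m(t_c-\tau)\le m_-+3\zeta<m_q .
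\]
As $\bar m$ is continuous, there is a nonempty open interval $I\subset(t_c-\tau,t_c+\tau)$ on which $|\bar m-m_q|<\zeta$.

Let $t\in I$. Then whp $|m-m_q|\le2\zeta$, and in particular blue is the majority. Let $q'$ be the share of vertices with $|x_v-m_+|<\zeta$. By \eqref{eq:gap}, all but a share $\zeta$ of the $x_v$ are within $\zeta$ of $m_+$ or $m_-$. Hence
\[
|m-q'm_+-(1-q')m_-|\le3\zeta,\qquad\text{so}\qquad|q'-q|\le\frac{5\zeta}{m_+-m_-}.
\]
Also, $|x_v-S_v/D|<\zeta$ for all but a share $\zeta$ of the vertices. A vertex satisfying both this inequality and $|x_v-m_+|<\zeta$ sees red. Thus whp $\rho^+\ge q'-\zeta>\theta$, and all vertices that see red are under majority illusion.
\end{proof}

The theorem applies at once to the torus with a large connection range. Appendix~\ref{app:CSFP} checks its hypotheses for CSFP.

\begin{corollary}\label{cor:CSFP}
Let $\nu$ be asymmetric, and let $\omega$ and $\lambda$ be sufficiently large depending on $\nu$. On planar CSFP there are a $\beta>0$ and a nonempty open interval of biases on which $\Prob_t(\Mm)\to1$. For every $\theta<1$, there are choices of $\nu,\omega,\lambda,\beta$ and of an interval of biases for which whp more than a share $\theta$ of the vertices are under majority illusion.
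\end{corollary}

\section{Discussion and Conclusions}
For bounded i.i.d.\ leanings, we have determined when homophily can make majority illusions likely. With symmetric leanings and a nonzero bias it cannot, whatever the network. With asymmetric leanings it can, at every positive strength, on some networks.

Erd\H{o}s--R\'enyi graphs and CSFP behave differently for a reason unrelated to the friendship paradox. In our results both models have nearly equal degrees. The two-dimensional model breaks into regions with narrow majorities of one color and wide majorities of the other. This is the pattern that a gerrymanderer would design, and here it arises from local influence alone.

The results have limits. They concern the equilibrium coloring and say nothing about the time needed to reach it. We give no lower bound on the length of the interval in Theorem~\ref{thm:2D}, and it may be very short. Corollary~\ref{cor:CSFP} requires a steep weight distribution, so it does not cover the very heavy-tailed parameters of \cite{VCDG}.

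A natural next question is whether two is the critical dimension for this mechanism. In three dimensions, the Ising model with weak symmetric random fields retains its phase transition \cite{BK}. We therefore expect that large three-dimensional networks jump between the two phases, so that the patchwork behind Theorem~\ref{thm:2D} does not form. We have not proved this.

\begin{thebibliography}{99}
\bibitem{AW} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130, 1990.
\bibitem{BM} A.~Basak and S.~Mukherjee. Universality of the mean-field for the Potts model. \emph{Probab. Theory Related Fields} 168, 2017.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BK} J.~Bricmont and A.~Kupiainen. Phase transition in the 3d random field Ising model. \emph{Comm. Math. Phys.} 116, 1988.
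\bibitem{BD} W.~A.~Brock and S.~N.~Durlauf. Discrete choice with social interactions. \emph{Rev. Econ. Stud.} 68, 2001.
\bibitem{CH} V.~H.~Can and R.~van der Hofstad. Random cluster models on random graphs. arXiv:2503.17636, 2025.
\bibitem{COP} M.~Cassandro, E.~Orlandi and P.~Picco. Typical configurations for one-dimensional random field Kac model. \emph{Ann. Probab.} 27, 1999.
\bibitem{Chatterjee} S.~Chatterjee. Absence of replica symmetry breaking in the random field Ising model. \emph{Comm. Math. Phys.} 337, 2015.
\bibitem{DHP} P.~Dario, M.~Harel and R.~Peled. Quantitative disorder effects in low-dimensional spin systems. \emph{Comm. Math. Phys.} 405, 2024.
\bibitem{DM} A.~Dembo and A.~Montanari. Ising models on locally tree-like graphs. \emph{Ann. Appl. Probab.} 20, 2010.
\bibitem{DW} P.~Deprez and M.~V.~W\"uthrich. Scale-free percolation in continuum space. \emph{Commun. Math. Stat.} 7, 2019.
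\bibitem{FKG} C.~M.~Fortuin, P.~W.~Kasteleyn and J.~Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22, 1971.
\bibitem{Galam} S.~Galam. Rational group decision making: a random field Ising model at $T=0$. \emph{Physica A} 238, 1997.
\bibitem{Grandi} U.~Grandi, G.~Lisowski, M.~S.~Ramanujan and P.~Turrini. On the complexity of majority illusion in social networks. arXiv:2205.02056, 2022.
\bibitem{HHM} R.~van der Hofstad, P.~van der Hoorn and N.~Maitra. Local limits of spatial inhomogeneous random graphs. \emph{Adv. Appl. Probab.} 55, 2023.
\bibitem{IM} Y.~Imry and S.-K.~Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35, 1975.
\bibitem{LRW} D.~Lacker, K.~Ramanan and R.~Wu. Local weak convergence for sparse networks of interacting processes. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{Landgren} E.~Landgren, S.~Nagpal, J.~Garland, Y.~Acquah and M.~G.~Burgess. The role of homophily in underestimating climate policy support. arXiv:2606.15106, 2026.
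\bibitem{LP} J.~L.~Lebowitz and O.~Penrose. Rigorous treatment of the van der Waals--Maxwell theory of the liquid-vapor transition. \emph{J. Math. Phys.} 7, 1966.
\bibitem{Lee} E.~Lee, F.~Karimi, C.~Wagner, H.-H.~Jo, M.~Strohmaier and M.~Galesic. Homophily and minority-group size explain perception biases in social networks. \emph{Nat. Hum. Behav.} 3, 2019.
\bibitem{Lerman} K.~Lerman, X.~Yan and X.-Z.~Wu. The ``majority illusion'' in social networks. \emph{PLoS ONE} 11, 2016.
\bibitem{MNT} E.~Mossel, J.~Neeman and O.~Tamuz. Majority dynamics and aggregation of information in social networks. \emph{Auton. Agents Multi-Agent Syst.} 28, 2014.
\bibitem{Newman} C.~M.~Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 1980.
\bibitem{Schierreich} \v{S}.~Schierreich and I.~Schlotter. What makes majority illusion easy to detect? arXiv:2606.04260, 2026.
\bibitem{Stewart} A.~J.~Stewart, M.~Mosleh, M.~Diakonova, A.~A.~Arechar, D.~G.~Rand and J.~B.~Plotkin. Information gerrymandering and undemocratic decisions. \emph{Nature} 573, 2019.
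\bibitem{VCDG} M.~Venema-Los, Z.~Christoff, S.~Donderwinkel and D.~Grossi. Majority illusions in large random networks. arXiv:2607.22132, 2026.
\bibitem{VCG} M.~Venema-Los, Z.~Christoff and D.~Grossi. On the graph theory of majority illusions: theoretical results and computational experiments. \emph{Auton. Agents Multi-Agent Syst.} 39, 2025.
\end{thebibliography}

\appendix
\section{Omitted proofs and auxiliary material}\label{app}

\subsection{Proof of Theorem~\ref{thm:ER}}\label{app:ER}
\begin{proof}
Let $M_n(t)=\E_tm$, averaged also over the graph. This function is continuous and strictly increasing. Comparison with the model without fields gives $M_n(-K)\le0\le M_n(K)$, so $M_n$ has a unique zero $t_n\in[-K,K]$. Fix $\tau\in(0,1]$. We show that
\begin{equation}\label{eq:ERgoal}
\Prob_{t_n-\tau}\bigl(m\ge0\text{ or }\rho^+>\tfrac12\bigr)\to0 .
\end{equation}
The event is increasing, so by \eqref{eq:incl} this covers all $t\le t_n-\tau$. Exchanging the colors covers all $t\ge t_n+\tau$.

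\emph{Step 1: fluctuations of the graph.} Let $f$ be $(1+m)/2$ or $\rho^+$. We claim that, for fixed $\tau',\varepsilon\in(0,1]$ and uniformly in $t$,
\begin{equation}\label{eq:ERconc}
\Prob_{t+\tau'}(f\le\E_tf-\varepsilon)\to0,\qquad\Prob_{t-\tau'}(f\ge\E_tf+\varepsilon)\to0 .
\end{equation}
Recoloring a vertex changes $f$ by at most $(\Delta+1)/n$. Here $\Delta$ is the maximum degree, which satisfies $\E\Delta^2=O(\log^2n)$. Put
\[
g(G)=\frac2{\tau'}\int_t^{t+\tau'/2}\E_s[f\mid G]\,ds .
\]
Insert an edge $uv$ in two stages. First include it in the definition of $f$, which changes $f$ by at most $2/n$. Then raise its coupling from $0$ to $\beta$. The functions $\sigma_u+\sigma_v\pm\sigma_u\sigma_v$ are increasing, so FKG gives
\[
|\cov(f,\sigma_u\sigma_v)|\le\cov(f,\sigma_u)+\cov(f,\sigma_v).
\]
The bound \eqref{eq:lip} holds for arbitrary nonnegative couplings. Hence the insertion changes $g$ by $O((\Delta+2)/n)$. Resampling a given pair changes its status with probability at most $2c/n$, so Efron--Stein gives $\Var g=O(n^{-1}\log^2n)$.

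Since $\E_{t+\tau'/2}[f\mid G]\ge g(G)$ and $\E g\ge\E_tf$, the first claim follows from Lemma~\ref{lem:threshold}(ii) applied conditionally on $G$. The second claim is proved in the same way.

\emph{Step 2: the majority is blue.} The isolated vertices alone show that $M_n'$ is bounded below on $[-K-1,K+1]$ by a positive constant independent of $n$. So $M_n(t_n-\tau/2)$ is negative and bounded away from $0$. By \eqref{eq:ERconc}, $m<0$ whp at bias $t_n-\tau$.

\emph{Step 3: strong homophily.} Put $B=400(K+1)$ and suppose $\beta c>B$. Let $e(\sigma)$ count the edges whose endpoints have different colors. At bias $t_n-\tau$, the weight of $\sigma$ relative to the all-red coloring is at most $\exp(-2\beta e(\sigma)+2(2K+1)n)$. Summing over at most $2^n$ colorings shows that whp
\[
e(\sigma)\le(2K+2)n/\beta\le cn/200 .
\]
For large $c$, whp the graph has two properties. Every vertex set of size between $n/10$ and $n/2$ is joined to its complement by at least $cn/25$ edges, by Chernoff's bound and a union bound. Also, at most $n/10$ vertices have degree below $c/2$.

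Consequently fewer than $n/10$ vertices are red. A blue vertex of degree at least $c/2$ that sees red accounts for at least $c/4$ of the edges counted by $e(\sigma)$. Hence $\rho^+\le\frac1{10}+\frac1{10}+\frac1{50}<\frac12$ whp.

\emph{Step 4: weak homophily.} Suppose $\beta c\le B$. It suffices to prove \eqref{eq:ERgoal} along a further subsequence of any given subsequence. By Helly's theorem we may assume that $t_n\to t_\infty$ and that $M_n\to M$ pointwise. Choose a continuity point $s\in(t_\infty-\tau/2,t_\infty)$ of $M$. By \eqref{eq:ERconc}, at bias $s$ we have $m\to m_*:=M(s)\le0$ in probability. We will show that
\begin{equation}\label{eq:cavity}
\limsup_n\E_s\rho^+\le\frac12-\frac{\kappa_1}{\sqrt c}+\frac{C_B}{c},
\end{equation}
where $\kappa_1>0$ is absolute and $C_B$ depends only on $B$. For large $c$ the right side is less than $\frac12$, and then \eqref{eq:ERconc} and Step~2 give \eqref{eq:ERgoal}.

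Fix a vertex $o$, so that $\E_s\rho^+=\Prob_s(S_o>0)$. Primes denote the model in which the colors on $V\setminus\{o\}$ are drawn from the Gibbs measure of $G-o$. Put
\[
Y=S_o-cm_*,\qquad x=h_o+s+\beta cm_*,\qquad w=\frac{\cosh(x+\beta Y)}{\cosh x}.
\]
The true law of these colors has density $w/\av w'$ with respect to the primed law. This density is at least $e^{-2\beta d_o}$, and $d_o$ is tight. So the average color tends to $m_*$ in the primed model too.

In the primed model, $N_o$ is independent of the colors. The numbers of red and blue neighbors of $o$ therefore converge to independent Poisson variables with means $c(1\pm m_*)/2$. As $m_*\le0$, comparison with the case of equal means gives
\begin{equation}\label{eq:tie}
\limsup_n\Prob'(S_o>0)\le\frac12-\frac12\sum_{k\ge0}\Prob\bigl(\mathrm{Poisson}(c/2)=k\bigr)^2\le\frac12-\frac{\kappa_1}{\sqrt c}.
\end{equation}
Exponential moments also converge, since $|Y|\le d_o+c$. Thus $\limsup_n\E'e^{uY}\le\exp(c(e^{|u|}-1-|u|))$. Taking $u=\pm(2B+1)/\sqrt c$ shows that, for $i=1,2$ and large $n$,
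\begin{equation}\label{eq:mom}
\E'\bigl[|Y|^ie^{2\beta|Y|}\bigr]=O_B(c^{i/2}).
\end{equation}

We have $e^{-\beta|Y|}\le w\le e^{\beta|Y|}$ and $w=1+\beta Y\tanh x+O(\beta^2Y^2e^{\beta|Y|})$. By Jensen's inequality, $1/\av w'\le\av{e^{\beta|Y|}}'$. Therefore
\[
|1/\av w'-1|\le\av{\beta|Y|e^{\beta|Y|}}'\av{e^{\beta|Y|}}' .
\]
A product of averages of nonnegative increasing functions of $|Y|$ is at most the average of their product. With $J=\mathbf 1_{\{S_o>0\}}$, it follows that
\[
\av J-\av J'=\frac{\cov'(J,w)}{\av w'}=\beta\tanh(x)\cov'(J,Y)+O\bigl(\beta^2\av{Y^2e^{2\beta|Y|}}'\bigr).
\]
By \eqref{eq:mom}, the error term has expectation $O_B(1/c)$.

In the main term, $x$ is independent of $\cov'(J,Y)$. FKG and \eqref{eq:mom} give $0\le\E\cov'(J,Y)=O_B(\sqrt c)$. Moreover, $\av{\sigma_o}=\av{\tanh(x+\beta Y)}$ and $\av{|Y|}\le\av{|Y|e^{2\beta|Y|}}'$. Since $\E_s\sigma_o=M_n(s)\le0$ for large $n$,
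\[
\E\tanh x\le\E_s\sigma_o+\beta\,\E\av{|Y|}\le O_B(1/\sqrt c).
\]
So the main term has expectation at most $O_B(1/c)$. Together with \eqref{eq:tie}, this proves \eqref{eq:cavity}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phases}}\label{app:phases}
\begin{proof}
Let $|t|\le1$ and let $b$ be large. Since $|x|\le\psi(x)\le|x|+K+\log2$, we have $\Psi_t(y)=b(|y|-y^2/2)+O(1)$. So every maximizer has $|y|>\frac12$.

On each of $[\frac12,1]$ and $[-1,-\frac12]$, the function $\Psi_t$ is strictly concave, because $\Psi_t''=b(b\psi''(t+by)-1)$ and $\psi''(x)\le4e^{2K-2|x|}$. It thus has one maximizer on each interval. For $y\in[\frac12,1]$,
\[
\Psi_t(\pm y)=\pm t+by-\tfrac b2y^2+R_\pm(by\pm t).
\]
The difference of the two maxima is therefore continuous in $t$ and equals $2t+o(1)$ as $b\to\infty$. It vanishes at some $t_c\in(-1,1)$, which gives two phases.

Suppose that $m_+=-m_-$, and put $x=bm_+\ge b/2$. Equality of the two maxima and the equations $m_\pm=\psi'(t_c+bm_\pm)$ give
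\[
2t_c+R_+(x+t_c)-R_-(x-t_c)=0,\qquad R_+'(x+t_c)=R_-'(x-t_c).
\]
On $[x-1,x+1]$, the first two derivatives of $R_\pm$ are $O(e^{-2x})$. The first equation and \eqref{eq:asym} thus give $t_c=O(e^{-2jx})$. The second equation then gives
\[
R_+'(x)-R_-'(x)=O(|t_c|e^{-2x})=O(e^{-2(j+1)x}).
\]
For large $b$ this contradicts \eqref{eq:asym}. Hence $\theta^*>\frac12$.

For the second statement, let $\nu$ put mass $z$ on $(1-z)L$ and mass $1-z$ on $-zL$. Write $t=zL+t'$. As $L\to\infty$, the function $\Psi_t(y)-zL$ converges to
\[
z(t'+by)+(1-z)\log\bigl(2\cosh(t'+by)\bigr)-\tfrac b2y^2 ,
\]
together with its first two derivatives, locally uniformly in $(t',y)$. Set $t'=-bz$ and $y=z+(1-z)u$. Up to a constant, the limit becomes
\[
(1-z)\Bigl[\log\cosh\bigl(b(1-z)u\bigr)-\tfrac12b(1-z)u^2\Bigr].
\]
If $b(1-z)>1$, this has exactly two maximizers $\pm u_*$. Both are nondegenerate, and $u_*\to1$ as $b\to\infty$.

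Choose $z<\frac12$ close to $\frac12$, and then $b$ large. Then $y_+=z+(1-z)u_*$ is close to $1$, and $y_-=z-(1-z)u_*$ is negative and close to $0$. In particular, we can arrange $y_+/(y_+-y_-)>\theta$.

The two nondegenerate local maxima persist for large $L$ and for $t'$ near $-bz$. In the limit, the difference of their heights has $t'$-derivative $y_+-y_->0$. So for large $L$ the heights are equal at some $t'$ tending to $-bz$. At this bias they are the only global maximizers, and they tend to $y_\pm$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
\begin{proof}
We use the inner product $(x,y)=\frac1n\sum_vx_vy_v$ and its norm. Let $Q$ be the symmetric matrix with $Q_{uv}=1/\max(D,d_u,d_v)$ for $uv\in E$, and zero entries otherwise. Its row sums are at most $1$. So $Q$ has operator norm at most $1$, it maps $[-1,1]^V$ into itself, and $\operatorname{tr}Q^2\le n/D$. Moreover,
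\[
\sum_u\sum_{v\in N_u}\Bigl(\frac1D-Q_{uv}\Bigr)\le2\sum_u\Bigl(\frac{d_u}D-1\Bigr)_+\le2\eta n .
\]
Writing $y=Q\sigma$, we obtain
\begin{equation}\label{eq:HQ}
\frac{H(\sigma)}n\le\frac b2(\sigma,y)+(h+t,\sigma)+b\eta,\qquad\frac1n\sum_v\Bigl|y_v-\frac{S_v}D\Bigr|\le2\eta .
\end{equation}

\emph{Step 1: constructing $x$.} Fix $\xi\in(0,1)$. At most $n/(D\xi^2)$ eigenvalues of $Q$ exceed $\xi$ in absolute value. Take a $\xi$-net of the unit ball in the span of their eigenvectors, and truncate its coordinates to $[-1,1]$. This gives a set $\mathcal N\subset[-1,1]^V$ of size at most $(3/\xi)^{n/(D\xi^2)}$ such that every $Q\sigma$ is within $2\xi$ of some $z\in\mathcal N$. Fix such a $z$ for each $\sigma$.

Divide $[-1,1]$ into intervals of length at most $\xi$. Partition $V$ according to the intervals that contain $z_v$ and $(Qz)_v$, using at most $(2/\xi+1)^2$ classes. Let $x=x(\sigma)$ be obtained by averaging $\sigma$ over each class. Then $\frac1n\sum_vx_v=m$.

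The set $\mathcal X$ of possible vectors $x$ does not depend on the leanings, and $|\mathcal X|\le|\mathcal N|(n+1)^{(2/\xi+1)^2}$. So if $D_0$ is large in terms of $\xi$ and $K$, then for large $n$
\begin{equation}\label{eq:count}
|\mathcal X|\le\exp\bigl(n\min\{\xi,\xi^2/(4K^2)\}\bigr).
\end{equation}

\emph{Step 2: bounding the energy.} Both $y$ and $Qy$ are within $3\xi$ of vectors that are constant on classes. The vector $\sigma-x$ is orthogonal to all such vectors and has norm at most $1$. Therefore
\[
(\sigma,y)\le(x,y)+3\xi,\qquad\|y\|^2=(\sigma,Qy)\le(x,Qy)+3\xi\le\|x\|\|y\|+3\xi .
\]
The second inequality gives $\|y\|^2\le\|x\|^2+6\xi$. Inserting this in the first gives
\[
(\sigma,y)\le\|x\|^2-\tfrac12\|x-y\|^2+6\xi .
\]
Since $(\sigma,x)=\|x\|^2$, it follows from \eqref{eq:HQ} that
\begin{equation}\label{eq:linear}
\frac{H(\sigma)}n\le(h+t+bx,\sigma)-\frac b2\|x\|^2-\frac b4\|x-y\|^2+3b\xi+b\eta .
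\end{equation}

\emph{Step 3: the weight of bad colorings.} Fix $\varepsilon_1>0$, and call $\sigma$ \emph{bad} if
\[
\frac1n\sum_v\bigl(\Psi_t^*-\Psi_t(x_v)\bigr)+\frac b4\|x-y\|^2\ge\varepsilon_1 .
\]
By the bounded differences inequality and \eqref{eq:count}, whp every $x\in\mathcal X$ satisfies
\[
\sum_v\log\bigl(2\cosh(h_v+t+bx_v)\bigr)\le\sum_v\psi(t+bx_v)+\xi n .
\]
For a bad $\sigma$, use the definition of badness to bound the term $-\frac b4\|x-y\|^2$ in \eqref{eq:linear}. For fixed $x$, the sum of $e^{n(h+t+bx,\sigma)}$ over all colorings is $\prod_v2\cosh(h_v+t+bx_v)$. Summing also over $x\in\mathcal X$, we find that whp
\[
\sum_{\sigma\text{ bad}}e^{H(\sigma)}\le\exp\bigl(n[\Psi_t^*-\varepsilon_1+(3b+2)\xi+b\eta]\bigr).
\]

\emph{Step 4: the total weight.} Let $y_*$ maximize $\Psi_t$. The variables $a_v=\tanh(h_v+t+by_*)$ are independent with mean $y_*$. Jensen's inequality, applied under the product measure on colorings with means $a_v$, gives
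\[
\log Z\ge\sum_v\Bigl[\log\bigl(2\cosh(h_v+t+by_*)\bigr)-by_*a_v\Bigr]+\beta\sum_{uv\in E}a_ua_v .
\]
As $\beta|E|\ge\frac b2(1-\eta)n$, we get $\E\log Z\ge n(\Psi_t^*-b\eta)$. One leaning changes $\log Z$ by at most $2K$, so whp $\log Z\ge n(\Psi_t^*-b\eta-\xi)$.

Choose $\xi$ and $\eta$ so that $(3b+3)\xi+2b\eta<\varepsilon_1$. By Steps 3 and 4, whp $\sigma$ is not bad. By \eqref{eq:HQ}, the two error sums in the lemma are then at most $\varepsilon_1$ and $2\sqrt{\varepsilon_1/b}+2\eta$. Both are at most $\varepsilon$ if $\varepsilon_1$ and $\eta$ are small enough.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cont}}\label{app:cont}
\begin{proof}
Fix $t$. For a finite vertex set $\Lambda$, let $\av\cdot^\pm_\Lambda$ and $Z^\pm_\Lambda$ be the Gibbs average and the normalizing constant on $\Lambda$ when all colors outside $\Lambda$ are fixed to $\pm1$. By FKG,
\[
\av{\sigma_v}^-_\Lambda\le\av{\sigma_v}\le\av{\sigma_v}^+_\Lambda ,
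\]
and both bounds improve as $\Lambda$ grows. Write $\Gamma_\Lambda(v)\in[0,2]$ for the difference of the two bounds, and $\Gamma_r(v)=\Gamma_{B_r(v)}(v)$. In the limit graph, $\gamma_r=\E\Gamma_r(o)$ decreases to some $\gamma\ge0$. We first prove that $\gamma=0$.

Fix $\varepsilon>0$, and take $A$ from the definition of a two-dimensional sequence.

\emph{Step 1: one cell.} Let $X_\Lambda$ be the average of $\Gamma_\Lambda(v)$ over $v\in\Lambda$. We claim that there are $N_0$ and $p>0$, depending only on $\varepsilon,A,\beta,\nu$, with the following property. In any fixed graph, every $(A,N,N')$-cell with $N\ge N_0$ satisfies
\begin{equation}\label{eq:cell}
\Prob(X_\Lambda\le\varepsilon)\ge p .
\end{equation}

Put $F=\log Z_\Lambda^+-\log Z_\Lambda^-$. Then $|F|\le2\beta A\sqrt{|\Lambda|}$ and $\partial F/\partial h_v=\Gamma_\Lambda(v)$. As a function of $h_v$, this derivative has the form $\int_{X^-}^{X^+}\sech^2(h_v+x)\,dx$ with $X^-\le X^+$. By \eqref{eq:sech}, it changes by a factor of at most $e^{4K}$ as $h_v$ ranges over $[-K,K]$.

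For $z\in[0,1]$, let $\Prob^z$ be the law under which the leanings in $\Lambda$ are independent with density proportional to $e^{zx}$ with respect to $\nu$. Each has variance at least $e^{-2K}\Var\nu$. Let $h_v'$ be an independent copy of $h_v$, and let $F^{(v)}$ be $F$ with $h_v$ replaced by $h_v'$. Then
\[
\frac d{dz}\E^zF=\frac12\sum_{v\in\Lambda}\E^z\bigl[(h_v-h_v')(F-F^{(v)})\bigr]\ge\kappa_2|\Lambda|\,\E^zX_\Lambda ,
\]
where $\kappa_2=\frac12e^{-6K}\Var\nu>0$.

Put $a=8\beta A/(\kappa_2\varepsilon)$ and $N_0=a^2$. Integrate the last inequality over $0\le z\le a/\sqrt{|\Lambda|}$ and use the bound on $|F|$. This yields a $z$ in that range with $\E^zX_\Lambda\le\varepsilon/2$, and hence $\Prob^z(X_\Lambda\le\varepsilon)\ge\frac12$.

Since $\E e^{zh}\ge1$ and $\E e^{2zh}\le e^{2K^2z^2}$, the density of $\Prob^z$ with respect to $\Prob^0$ has second moment at most $e^{2K^2a^2}$. The Cauchy--Schwarz inequality gives \eqref{eq:cell} with $p=\frac14e^{-2K^2a^2}$.

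\emph{Step 2: averaging over cells.} Fix $r$ and $N\ge N_0$. Take the corresponding $N'$ and cells, and an integer $R\ge\max(r,N')$. For $v$ in a cell $\Lambda$, the quantity $\Gamma_\Lambda(v)$ is unchanged if $\Lambda$ is replaced by the component of $v$ in the subgraph induced by $\Lambda$. This component lies in $B_R(v)$, so $\Gamma_\Lambda(v)\ge\Gamma_R(v)$.

Let $Y_\Lambda$ and $U_\Lambda$ be the averages over $\Lambda$ of $\Gamma_r$ and of $\Gamma_r-\Gamma_R\ge0$. Then $X_\Lambda\ge Y_\Lambda-U_\Lambda$. Write $\E_h$ for expectation over the leanings only. On the event in \eqref{eq:cell}, we have $\E_hY_\Lambda-\varepsilon\le|Y_\Lambda-\E_hY_\Lambda|+U_\Lambda$. Therefore
\begin{equation}\label{eq:celltwo}
p\,(\E_hY_\Lambda-\varepsilon)\le\E_h|Y_\Lambda-\E_hY_\Lambda|+\E_hU_\Lambda .
\end{equation}
Given the graph, $\Gamma_r(v)$ depends only on the leanings in $B_r(v)$. So the variance of $Y_\Lambda$ is at most the average over $v\in\Lambda$ of $\min(1,|B_{2r}(v)|/N)$.

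Multiply \eqref{eq:celltwo} by the share of vertices in $\Lambda$, sum over the cells, average over the graph, and let $n\to\infty$. The uncovered vertices contribute at most $2\varepsilon$ to the average of $\Gamma_r$. Local convergence and Jensen's inequality give
\[
p\,(\gamma_r-3\varepsilon)\le\sqrt{\E\min(1,|B_{2r}(o)|/N)}+\gamma_r-\gamma .
\]
Let $N\to\infty$ and then $r\to\infty$. As $p$ does not depend on $N$ or $r$, we obtain $\gamma\le3\varepsilon$. Since $\varepsilon$ was arbitrary, $\gamma=0$.

\emph{Step 3: continuity and concentration.} The continuous functions $t\mapsto\E\av{\sigma_o}^+_{B_r(o)}$ decrease with $r$, and the continuous functions $t\mapsto\E\av{\sigma_o}^-_{B_r(o)}$ increase with $r$. Because $\gamma=0$ for every $t$, they have a common limit $\bar m$. This limit is both upper and lower semicontinuous, and hence continuous.

The same two bounds and local convergence show that $\E_t[m\mid G_n]\to\bar m(t)$ in probability. Finally, apply Lemma~\ref{lem:threshold}(ii) to $(1+m)/2$, conditionally on $G_n$. For all $\tau,\varepsilon'\in(0,1]$, whp at bias $t$,
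\[
\bar m(t-\tau)-\varepsilon'\le m\le\bar m(t+\tau)+\varepsilon' .
\]
By the continuity of $\bar m$, this proves that $m\to\bar m(t)$ in probability.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:CSFP}}\label{app:CSFP}
\begin{proof}
Let $\omega>1$. Local convergence is given by \cite{HHM}. We check the other two hypotheses of Theorem~\ref{thm:2D}.

\emph{Near regularity.} We have $\int_{\mathbb R^2}(1-e^{-k|z|^{-4}})\,dz=\pi^{3/2}\sqrt k$. So, given its weight $W$, the root of the limit has Poisson degree with mean $D\sqrt W/\E\sqrt W$, where $D=\pi^{3/2}\sqrt\lambda\,(\E\sqrt W)^2$. Hence
\[
\E\Bigl|\frac{d_o}D-1\Bigr|\le\E\Bigl|\frac{\sqrt W}{\E\sqrt W}-1\Bigr|+\frac1{\sqrt D}.
\]
For large $\omega$ and $\lambda$, this is less than $\eta$, and $D\ge D_0$. Degrees in the square are dominated by degrees in the plane, so they are uniformly integrable. By local convergence, the average of $|d_v/D-1|$ tends in probability to $\E|d_o/D-1|$. Thus the sequence is $(D,\eta)$-regular.

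\emph{Dimension.} Tile the square with squares of side $\ell$, leaving a strip of area $o(n)$. Let $\Lambda$ be the set of vertices in one tile. For a displacement $z$, the points $x$ of the tile for which $x+z$ lies outside it have area at most $2\ell|z|$. So the expected number of edges leaving $\Lambda$ is at most
\[
2\ell\int_{\mathbb R^2}|z|\min\bigl\{1,\lambda(\E W)^2|z|^{-4}\bigr\}\,dz=A_0\ell,\qquad A_0<\infty .
\]
Keep the tile if $\ell^2/2\le|\Lambda|\le2\ell^2$ and at most $A\ell/\sqrt2$ edges leave it. It is then an $(A,\ell^2/2,2\ell^2)$-cell. By Markov's inequality and the concentration of the Poisson variable $|\Lambda|$, the expected number of vertices that a tile contributes to the uncovered set is at most $(3A_0/A+o(1))\ell^2$ as $\ell\to\infty$.

The total number of vertices is concentrated around $n$. So choosing $A$ large in terms of $\varepsilon$, and then $\ell$ large in terms of $\varepsilon$ and $N$, shows that the sequence is two-dimensional. Both assertions now follow from Theorem~\ref{thm:2D}.
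\end{proof}

\end{document}
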